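# Prediction over $\ell_1$ balls within a factor $\log\log p$ of the minimax risk for every design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study prediction in the Gaussian linear model when the $p$ coefficients lie in an $\ell_1$ ball of known radius and the noise level $\sigma$ is known. The benchmark is the minimax risk $\rho$ of the given design, on which no condition is imposed. We prove that the worst-case risk of the constrained lasso is $O\{\rho\log\log p+\sigma\sqrt{\rho\log p}\}$, and that a clustering step removes the second term. This gives a polynomial-time estimator within a factor $O(\log\log p)$ of the minimax risk for every design, where the earlier guarantee was $O(\log p)$. Both terms in the lasso bound are necessary. In particular, on certain hierarchically correlated designs the elastic net loses a factor of order $\log\log p$ however it is tuned. Finally, an estimator with ratio $o(\log\log p)$ on all designs would solve a testing problem on which low-degree polynomials provably fail. This is evidence, though not a proof, that the order $\log\log p$ is optimal in polynomial time.

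**Keywords and phrases:** Correlated covariates, Gaussian width, hierarchical covariate tree, lasso, minimax risk.

## 1. Introduction

We observe

$$\mathbf y=\mathbf X\beta+\sigma g,\qquad g\sim N(0,I_n),\tag{1.1}$$

where $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ is a deterministic matrix and $\|\beta\|_1\le R$. The constrained lasso (Tibshirani, 1996) minimizes $\|\mathbf y-\mathbf X\beta\|_2^2$ over this ball. Under eigenvalue conditions and in the usual sparse regime, it attains the minimax prediction rate (Raskutti et al., 2011).

Strong correlation violates these conditions, and many methods have been proposed to exploit it. The elastic net (Zou and Hastie, 2005) is

$$\hat\beta\in\operatorname{argmin}_\beta\ \tfrac12\|\mathbf y-\mathbf X\beta\|_2^2+\lambda_1\|\beta\|_1+\tfrac12\lambda_2\|\beta\|_2^2 .\tag{1.2}$$

Park et al. (2007) and Bühlmann et al. (2013) regress on averages of clustered covariates. Qiao, Lian and Xie (2016) weight the penalty in (1.2) by scores derived from a hierarchical tree of the covariates. They prove a grouping bound and selection consistency, and close by asking for convergence and minimax rates, possibly under sparse eigenvalue conditions.

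This work leaves a basic question. How much can clusters, trees or any other feature of the design improve on the lasso? The natural benchmark is the minimax risk of the design at hand,

$$\rho=\inf_{\hat\theta}\ \sup_{\|\beta\|_1\le R}\mathbb E\|\hat\theta-\mathbf X\beta\|_2^2,\tag{1.3}$$

where $\hat\theta$ may use $\mathbf X$ in any way. Correlation can make $\rho$ far smaller than the usual rate.

Upper bounds for the lasso that improve with correlation are given by van de Geer and Lederer (2013) and Dalalyan et al. (2017), without a matching lower bound for each design. Neykov (2023) characterizes $\rho$ by local entropy, using an estimator that is not computationally efficient. On general convex sets, least squares can miss the minimax risk by a power of the dimension (Zhang, 2013; Chatterjee, 2014). The closest result to ours is due to Zhang (2013). He combines a projection with least squares to obtain a polynomial-time estimator with risk $O(\rho\log p)$ for every $\mathbf X$. Efficient near-minimax estimation has since been studied for other convex bodies, such as symmetric norm balls (Neykov, 2026). To our knowledge, all existing polynomial-time guarantees for (1.3) with arbitrary $\mathbf X$ lose a power of $\log p$.

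We reduce this loss to $\log\log p$.

- When $\rho\ge\sigma^2\log p$, the constrained lasso itself has worst-case risk $O(\rho\log\log p)$.
- For smaller $\rho$ it can lose a factor $\sqrt{\log p}$. Grouping correlated covariates restores the factor $\log\log p$ for every design.
- There are hierarchical designs on which an estimator that uses the tree beats every tuning of (1.2) by a factor of order $\log\log p$.

Thus, in the first regime, $\log\log p$ is the exact order of the largest gain over the lasso that knowledge of the design can bring.

The main tool is an inequality between the local Gaussian width and the local entropy of a polytope. Milman and Szarek (2000) proved an inequality of this type under a global covering hypothesis, with a polylogarithmic loss. The minimax risk controls only local coverings, and we need a single logarithm. Our proof borrows the covering argument of Ruzsa (1999), Maurey's sampling method (Pisier, 1981), and the dyadic telescoping familiar from quasi-linear maps (Kalton, 1978).

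Section 2 gives the inequality, the estimator and the risk bounds. Section 3 treats groups of covariates and other polytopes. Section 4 concerns computational limits, and Section 5 concludes. All proofs are in the Appendix.

### 1.1. Terminology and notation

We write $\|\cdot\|$ for the Euclidean norm and $B$ for its closed unit ball. The Gaussian width of a bounded set is $w(A)=\mathbb E\sup_{u\in A}\langle g,u\rangle$. It is additive under Minkowski sums and unchanged by taking convex hulls. For a finite set $F\subset rB$ we have $w(F)\le r\sqrt{2\log|F|}$.

The letters $c,C$ denote positive universal constants, and

$$\ell_p=\log\log(16p)\ge1 .$$

The possible means in (1.1) form the polytope $K=R\operatorname{conv}\{\pm\mathbf x_j\}$. For any other compact convex set $K$, $\rho$ denotes the minimax risk over means in $K$. We exclude the trivial case in which $K$ is a point.

## 2. Prediction when covariates are penalized individually

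### 2.1. Doubling property

**Definition 2.1.** A set is *$(\varepsilon,k)$-doubling* if, for every $\delta\ge\varepsilon$, each of its subsets of diameter at most $2\delta$ splits into at most $e^k$ parts of diameter at most $\delta$.

The property passes to subsets. By iteration, a subset of diameter at most $2^j\delta$, with $\delta\geq\varepsilon$, splits into at most $e^{jk}$ parts of diameter at most $\delta$. The following standard consequence of Fano's inequality is all that we use about $\rho$.

**Lemma 2.1.** *Let $\sigma=1$ and let $K$ be compact and convex. Then $K$ is $(\sqrt k,k)$-doubling with $k=144\rho+2$. Moreover, $\rho\ge c\min\{\operatorname{diam}(K)^2,1\}$.*

The risk of least squares is controlled by local width. Width also depends on scales below $\varepsilon$, about which doubling says nothing. For a polytope, those scales turn out to contribute little.

**Theorem 2.1 (Local width of polytopes).** *Suppose $K=\operatorname{conv}\{\pm v_1,\dots,\pm v_p\}$ is $(\varepsilon,k)$-doubling, with $k\ge1$. Then for every $r>0$,*

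$$w(K\cap rB)\le C\left\{r\sqrt k+\varepsilon\sqrt k\,\ell_p+\varepsilon\sqrt{\log 2p}\right\}.$$

To prove this, we replace a point of $K$ by the average of $m$ random vertices and round the average to accuracy $O(\varepsilon)$. When $m\approx k/\log p$, there are few possible rounding errors. When $m\approx k$, the average is within $O(\varepsilon)$ of its mean, once $O(k)$ directions have been removed. We construct a rounding for which each doubling of $m$ costs width $O(\varepsilon\sqrt k)$. Only $O(\ell_p)$ doublings separate the two ends.

### 2.2. Construction of the clusters

The following procedure uses only $\mathbf X$, $R$ and $\sigma$ until its last step.

**Algorithm A (Pivoted cluster lasso)**

*Step 1:* Choose *pivot* covariates one at a time, each as far as possible from the span of the previous ones. For $0\le d\le\operatorname{rank}\mathbf X$, let $V_d$ be the span of the first $d$ pivots, and let $\Pi_d$ be the projection onto $V_d^\perp$.

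*Step 2:* For each $d$, order the distinct vectors $\Pi_d\mathbf x_j$ by farthest-first traversal (Gonzalez, 1985): each new center is the point farthest from the set of previous centers. For each $q$, assign every covariate to the nearest of the first $q$ centers. Let $\delta(d,q)$ be the largest diameter of a resulting cluster of projected vectors.

*Step 3:* Choose $(d,q)$ to minimize

$$\sigma^2(d+\log q)+R^2\delta(d,q)^2 .\tag{2.1}$$

Let $\bar{\mathbf x}_1,\dots,\bar{\mathbf x}_q$ be the averages of the covariates in the chosen clusters.

*Step 4:* Minimize $\|\mathbf y-v-\sum_l\gamma_l\bar{\mathbf x}_l\|^2$ over $v\in V_d$ and $\|\gamma\|_1\le R$. Form $\hat\beta^{\rm C}$ by dividing each $\hat\gamma_l$ equally within its cluster and adding the coefficients of $\hat v$ on the pivots.

Steps 1–3 take polynomially many arithmetic operations, and Step 4 is a convex quadratic program. The minimum of (2.1) is at most $\sigma^2\log p$, so at most $\log p$ pivots are used. The other covariates in a cluster receive equal coefficients, and hence enter or leave the model together.

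### 2.3. Theoretical results

Let $\hat\beta^{\rm L}$ be the constrained lasso with radius $R$.

**Theorem 2.2 (Risk bounds for every design).** *In model (1.1), for every $\mathbf X$, $R>0$ and $\sigma>0$,*

$$\sup_{\|\beta\|_1\le R}\mathbb E\|\mathbf X(\hat\beta^{\rm L}-\beta)\|^2\le C\left\{\ell_p\,\rho+\sigma\sqrt{\rho\log2p}\right\},\tag{2.2}$$

$$\sup_{\|\beta\|_1\le R}\mathbb E\|\mathbf X(\hat\beta^{\rm C}-\beta)\|^2\le C\,\ell_p\,\rho .\tag{2.3}$$

The columns need not be normalized. Rescaling them gives the same result for any weighted ball $\sum_j|\beta_j|/s_j\le R$, including the one defined by the hierarchical scores of Qiao et al. (2016).

The next theorem shows that neither term of (2.2) can be reduced, even by adding a ridge penalty and tuning with knowledge of the truth.

**Theorem 2.3 (Sharpness).** *Let $R=\sigma=1$. In each of the cases*

*(i) $\rho\asymp\log p$ and $\Lambda_p=\log\log p$,*

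*(ii) $\rho\asymp1$ and $\Lambda_p=\sqrt{\log p}$,*

*there is a sequence of designs with equal column norms, $p\to\infty$ and the stated order of $\rho$, together with vectors $\beta^0$ satisfying $\|\beta^0\|_1=1$, for which the following holds. With probability tending to one under $\beta^0$, every solution of (1.2), for all $\lambda_1,\lambda_2\ge0$ simultaneously, satisfies*

$$\|\mathbf X(\hat\beta-\beta^0)\|^2\ge c\,\Lambda_p\,\rho .$$

The theorem covers $\hat\beta^{\rm L}$, which solves (1.2) with $\lambda_2=0$ and some $\lambda_1\ge0$. In case (i), the correlations are generated by a tree of depth of order $\log\log p$. The minimax rate is then attained by penalizing every node of the tree with a score that depends on its depth. In case (ii), almost all covariates form one highly correlated cluster, and Algorithm A avoids the loss $\sqrt{\log p}$ by (2.3).

## 3. Prediction when covariates are penalized in groups

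Terminal nodes of a covariate tree often contain several predictors. Suppose the covariates are partitioned into $J$ groups of size at most $p_{\max}$, and the $l$th group carries an arbitrary norm $\|\cdot\|_{(l)}$. This includes weighted group lasso and sparse group lasso norms.

**Theorem 3.1.** *Let $\mathbf y=\theta+\sigma g$ with $\theta\in K$, and let $\hat\theta$ be the least squares estimator over $K$.*

*(i) If $K=\{\mathbf X\beta:\sum_l\|\beta_l\|_{(l)}\le R\}$ and $m=p_{\max}+\log J$, then*

$$\mathbb E\|\hat\theta-\theta\|^2\le C\{\rho\log(2m)+\sigma\sqrt{\rho m}\}.$$

*(ii) If $K$ is any polytope with at most $p$ vertices, the risk is at most the right side of (2.2).*

Part (ii) covers the lasso with nonnegativity constraints and convex aggregation of an arbitrary fixed dictionary.

## 4. Computational limits

For a distribution $\mathbb P$ and a null distribution $\mathbb Q$, define

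$$\operatorname{Adv}_D(\mathbb P,\mathbb Q)=\sup_f\frac{(\mathbb E_{\mathbb P}f)^2}{\mathbb E_{\mathbb Q}f^2},$$

where $f$ ranges over nonzero polynomials of degree at most $D$. If this quantity tends to one for $D$ much larger than $\log p$, the low-degree heuristic predicts that no polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ (Kunisky et al., 2019).

**Theorem 4.1.** *Along a sequence $p\to\infty$, there are Gaussian mixtures $\mathbb P$ and standard Gaussian distributions $\mathbb Q$, in dimension polynomial in $p$, with the following properties.*

*(i) $\operatorname{Adv}_D(\mathbb P,\mathbb Q)\to1$ for some $D\ge\exp(c\sqrt{\log p})$.*

*(ii) Suppose an estimator, given $(\mathbf y,\mathbf X,R,\sigma)$, has worst-case risk over the $\ell_1$ ball at most $\eta_p\ell_p\rho$ for all $(\mathbf X,R,\sigma)$, where $\eta_p\to0$. Then one call to it and polynomially many randomized operations distinguish $\mathbb P$ from $\mathbb Q$, with both error probabilities tending to zero.*

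Both statements are unconditional. Concluding that (2.3) is optimal in polynomial time requires the unproved assumption that this testing problem is hard.

The construction plants a negative covariance spike at every level of a tree. Negative spikes were used as evidence of hardness by Bandeira et al. (2020), and for exactly sparse regression by Buhai et al. (2024) and Kelner et al. (2024).

## 5. Concluding remarks

For prediction over an $\ell_1$ ball, no condition on the design is needed to approach its minimax risk within $O(\log\log p)$. Clustering removes the only larger loss that the lasso can suffer. A hierarchy of correlations can force the remaining loss on both the lasso and the elastic net.

These results concern worst-case prediction risk with Gaussian noise and known $R$ and $\sigma$. They do not address support recovery. Nor do they limit the value of a tree that carries prior information about $\beta$, since such a tree changes the parameter set. It remains open to replace the low-degree evidence of Section 4 by a reduction from a standard hardness assumption.

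## Appendix

We take $\sigma=1$ by rescaling, except in A.6.

### A.1. Proof of Lemma 2.1

The last claim is Le Cam's two-point bound, applied to a segment in $K$ of length $\min\{\operatorname{diam}K,1\}$.

Put $\tau=3\sqrt\rho$, and let $\delta\ge\sqrt k\ge2\tau$. Given $E\subset K$ of diameter at most $2\delta$, take a maximal $F\subset E$ with pairwise distances greater than $\delta/2$. Then $E$ splits into $|F|$ parts of diameter at most $\delta$.

Shrink $F$ toward a point of $K$ by the factor $2\tau/\delta$. The new set lies in $K$ and has pairwise distances in $(\tau,4\tau]$, so its Kullback–Leibler divergences are at most $8\tau^2$. If $\log|F|>16\tau^2+2$, Fano's inequality gives testing error at least $1/2$. Then $\rho\ge\tau^2/8>\rho$, a contradiction. Hence $\log|F|\le k$. ∎

### A.2. Proof of Theorem 2.1

We use three lemmas, in all of which $k\ge1$.

**Lemma A.1.** *Let $K$ be compact, convex and $(\varepsilon,k)$-doubling.*

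*(i) There is $\mathcal N\subset K$ with $|\mathcal N|\le e^{5k}$ and $K\subset\mathcal N+\frac1{15}(K-K)+2\varepsilon B$.*

*(ii) If $\Gamma$ is linear with operator norm at most one, then $\Gamma K$ is $(6\varepsilon,5k)$-doubling.*

*Proof.* (i) Let $F\subset K$ be maximal with pairwise distances greater than $16\varepsilon$. Then $K$ splits into $|F|$ parts of diameter at most $32\varepsilon$, and hence into at most $e^{5k}|F|$ parts of diameter at most $\varepsilon$.

Call $u,u'\in K$ *close* if $15(u-u')\in(K-K)+16\varepsilon B$. Suppose no two distinct points of $\mathcal N\subset K$ are close. The points $(15u+f)/16$, for $u\in\mathcal N$ and $f\in F$, lie in $K$ and have pairwise distances greater than $\varepsilon$. Therefore $|\mathcal N||F|\le e^{5k}|F|$. For a maximal such $\mathcal N$, every point of $K$ is close to a point of $\mathcal N$.

(ii) Let $E\subset\Gamma K$ have diameter at most $2\delta$, with $\delta\ge6\varepsilon$. Apply (i) to $K\cap\Gamma^{-1}(\overline{\operatorname{conv}}\,E)$, and then apply $\Gamma$. This covers $E$ by at most $e^{5k}$ balls of radius $2\delta/15+2\varepsilon\le\delta/2$. ∎

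The next lemma supplies the set to which we round. Write $\mathcal A_t$ for the $t$-fold Minkowski sum of $\mathcal A$.

**Lemma A.2.** *Let $K=-K$ be compact, convex and $(\varepsilon,k)$-doubling. There is a compact symmetric set $\mathcal A\ni0$ such that $K\subset\mathcal A+3\varepsilon B$ and, for all integers $t\ge1$ and $j\ge0$,*

$$w(\mathcal A_t\cap t\varepsilon B)\le15t^{3/2}\varepsilon\sqrt k,\qquad w(\mathcal A\cap2^j\varepsilon B)\le C2^j\varepsilon\sqrt{(j+1)k}.\tag{A.1}$$

*Proof.* Enlarge the set $\mathcal N$ of Lemma A.1 so that it is symmetric and contains $0$. Then $|\mathcal N|\le e^{7k}$ and $K\subset\mathcal N+\frac14K+2\varepsilon B$. Define

$$\mathcal A=\Big\{\sum_{i\ge0}4^{-i}u_i:\ u_i\in\mathcal N\Big\}.$$

Iterating the inclusion gives $K\subset\mathcal A+\frac83\varepsilon B$. Also $\mathcal A_t=\mathcal N_t+\frac14\mathcal A_t$. Finally, $\mathcal A_t\subset2tK$, which is $(2t\varepsilon,k)$-doubling.

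Let $r=2^jt\varepsilon$. For each $u\in\mathcal N_t$, the set $\{z\in\mathcal A_t:\|u+z/4\|\le r\}$ has diameter at most $8r$. It therefore splits into at most $e^{(j+2)k}$ parts of diameter at most $2t\varepsilon$. Choose a point $z_0$ in each nonempty part, and let $F$ consist of all the vectors $u+z_0/4$. Then $F\subset rB$ and $\log|F|\le(7t+j+2)k$.

Two points of the same part differ by an element of $\mathcal A_{2t}\cap2t\varepsilon B$. Thus

$$\mathcal A_t\cap rB\subset F+\tfrac14(\mathcal A_{2t}\cap2t\varepsilon B).$$

Writing $W(t)=w(\mathcal A_t\cap t\varepsilon B)$, we obtain

$$w(\mathcal A_t\cap2^jt\varepsilon B)\le2^jt\varepsilon\sqrt{2(7t+j+2)k}+\tfrac14W(2t).\tag{A.2}$$

For $j=0$, this gives $W(t)\le\sqrt{18}\,t^{3/2}\varepsilon\sqrt k+W(2t)/4$. We may iterate, because $4^{-i}W(2^it)\le2^{-i}t\varepsilon\sqrt n\to0$. The resulting geometric series has ratio $2^{-1/2}$, which proves the first bound in (A.1). The second follows from (A.2) with $t=1$. ∎

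**Lemma A.3.** *Let $K=\operatorname{conv}\{\pm v_j\}$ be $(\varepsilon,k)$-doubling, and put $d=2\lceil3k\rceil\le8k$.*

*(i) Some subspace of dimension at most $d$ is within distance $8\varepsilon\sqrt k$ of every $v_j$.*

*(ii) Choose pivots among the $v_j$ as in Algorithm A, stopping after $d$ steps or when they span all the $v_j$. Their span is within distance $2\varepsilon d^{3/2}$ of every $v_j$.*

*Proof.* We may assume that the $v_j$ span more than $d$ dimensions. Put $d_0=d/2$. The set $K$ contains no $d_0$-dimensional ball of radius $2\varepsilon$. Otherwise, splitting the ball twice and comparing volumes would give $2^{d_0}\le e^{2k}$, which is false.

If the columns of $Y$ are $d$ of the $v_j$, then $K$ contains the image of the Euclidean unit ball under $Y/\sqrt d$. Hence the $d_0$th largest singular value of $Y$ satisfies

$$\sigma_{d_0}(Y)\le2\varepsilon\sqrt d.\tag{A.3}$$

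In both parts, let $s$ be the largest distance from a $v_j$ to the column space of $Y$.

(i) Choose $Y$ to maximize $\det(Y^TY)$. Each column is at distance at least $s$ from the span of the others, since otherwise an exchange would increase the determinant. Thus $\operatorname{tr}(Y^TY)^{-1}\le d/s^2$, which gives $\sigma_{d_0}(Y)\ge s/\sqrt2$. Now use (A.3).

(ii) Let $Y$ consist of the pivots. Gram–Schmidt orthogonalization gives $Y=OTU$. Here $O$ has orthonormal columns, $T$ is diagonal with entries at least $s$, and $U$ is unit upper triangular with entries of absolute value at most one. The singular values of $U$ are at most $d$ and have product one, so $\sigma_{d_0}(U)\ge1/d$. Hence $\sigma_{d_0}(Y)\ge s/d$, and (A.3) applies. ∎

*Proof of Theorem 2.1.* Let $\Pi$ project onto the orthogonal complement of the subspace in Lemma A.3(i). Then

$$w(K\cap rB)\le r\sqrt{8k}+w(\Pi K\cap rB).$$

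By Lemma A.1(ii), $\Pi K$ is $(6\varepsilon,5k)$-doubling. Replacing $(K,\varepsilon,k)$ by $(\Pi K,6\varepsilon,5k)$, we may therefore assume that $\|v_j\|\le\varepsilon\sqrt k$ for all $j$.

First let $r\le\varepsilon$. Take $\mathcal A$ from Lemma A.2, and fix a map $Q:K\to\mathcal A$ with $\|Q(x)-x\|\le3\varepsilon$. Let $m_1$ be the smallest power of two with $m_1\ge k$. Let $m_0$ be the largest power of two not exceeding $\max\{1,k/\log(16p)\}$. Then $1\le m_1/m_0\le4\log(16p)$.

Write $u\in K\cap\varepsilon B$ as the mean of a random element of $\{\pm v_j\}$, and let $\bar u_m$ be the average of $m$ independent copies. With $m$ running over powers of two,

$$u=\mathbb E\{\bar u_{m_0}-Q(\bar u_{m_0})\}+\sum_{m_0\le m<m_1}\mathbb E\{Q(\bar u_m)-Q(\bar u_{2m})\}+\mathbb EQ(\bar u_{m_1}).\tag{A.4}$$

We bound the width of the set traced by each term as $u$ varies.

The first term lies in the convex hull of a fixed set of at most $(2p)^{m_0}$ vectors of norm at most $3\varepsilon$. Its width is at most $3\varepsilon\sqrt{2(k+\log2p)}$.

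For a term of the sum, write $\bar u_{2m}=(\bar u_m+\bar u_m')/2$ with independent halves. The term equals

$$\tfrac12\mathbb E\{Q(\bar u_m)+Q(\bar u'_m)-2Q(\bar u_{2m})\}.$$

The vector in braces belongs to $\mathcal A_4$ and has norm at most $12\varepsilon$, so it lies in $\mathcal A_{12}\cap12\varepsilon B$. By (A.1), each term contributes at most $C\varepsilon\sqrt k$. There are at most $C\ell_p$ terms.

For the last term, $\mathbb E\|\bar u_{m_1}\|^2\le\varepsilon^2+\varepsilon^2k/m_1\le2\varepsilon^2$. Hence $\mathbb E\|Q(\bar u_{m_1})\|^2\le20\varepsilon^2$. Split according to the dyadic size of this norm and apply Markov's inequality. For every fixed vector $g$ and every $u$,

$$\langle g,\mathbb EQ(\bar u_{m_1})\rangle\le\sum_{j\ge0}80\cdot4^{-j}\sup_{z\in\mathcal A\cap2^j\varepsilon B}\langle g,z\rangle .$$

By (A.1), the right side has Gaussian mean at most $C\varepsilon\sqrt k$. Altogether,

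$$w(K\cap\varepsilon B)\le C\varepsilon\{\sqrt k\,\ell_p+\sqrt{\log2p}\}.\tag{A.5}$$

Now let $r>\varepsilon$, and take the least integer $I$ with $2^I\varepsilon\ge2r$. There are nested partitions of $K\cap rB$ whose $i$th member has at most $e^{ik}$ parts of diameter at most $2^{I-i}\varepsilon$, for $0\le i\le I$. Choose a representative of each part, taking $0$ when $i=0$. The differences between successive representatives contribute width at most

$$\sum_{i=1}^I2^{I-i+1}\varepsilon\sqrt{2ik}\le Cr\sqrt k .$$

The remainder lies in $2K\cap\varepsilon B\subset2(K\cap\varepsilon B)$, and (A.5) completes the proof. ∎

### A.3. Proof of Theorem 2.2

We first recall how width controls least squares. Let $\hat\theta$ be the projection of $\theta+g$ onto a closed convex set $\mathcal C$. Suppose that $w((\mathcal C-\mathcal C)\cap rB)\le A_1r+A_2$ for all $r>0$, with $A_2>0$. Then

$$\mathbb E\|\hat\theta-\theta\|^2\le\operatorname{dist}(\theta,\mathcal C)^2+3A_1^2+5A_2+1.\tag{A.6}$$

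Indeed, let $u\in\mathcal C$ be nearest to $\theta$, and let $Z$ be the supremum of $\langle g,\cdot\rangle$ over $(\mathcal C-\mathcal C)\cap rB$. The projection inequality and convexity give

$$\|\hat\theta-\theta\|^2+\|\hat\theta-u\|^2-\|u-\theta\|^2\le2\langle g,\hat\theta-u\rangle\le2Z(1+\|\hat\theta-u\|/r).$$

Hence $\|\hat\theta-\theta\|^2\le\|u-\theta\|^2+2Z+Z^2/r^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}Z\le r^2$, and taking $r=\sqrt{A_2}$ yields (A.6).

Suppose that $\operatorname{diam}K\le1/2$. Then (2.1) is at most $1/4$ at $(d,q)=(0,1)$ and at least $\log2$ elsewhere. Both fitted vectors therefore lie in $K$, and both risks are at most $\operatorname{diam}(K)^2\le C\rho$.

Otherwise, Lemma 2.1 shows that $K$ is $(\sqrt k,k)$-doubling with $2\le k\le C\rho$. Theorem 2.1 and (A.6), with $\mathcal C=K$, give (2.2).

The fit of Algorithm A is the projection onto

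$$\mathcal C=V_d+K_1,\qquad K_1=R\operatorname{conv}\{\pm\Pi_d\bar{\mathbf x}_l\}\subset\Pi_dK .$$

Every $\theta\in K$ is within $R\delta(d,q)$ of $\mathcal C$. By Lemma A.1(ii), $K_1$ is $(6\sqrt k,5k)$-doubling. Theorem 2.1 gives

$$w((\mathcal C-\mathcal C)\cap rB)\le r\sqrt d+C\{r\sqrt k+k\ell_p+\sqrt{k\log2q}\}.$$

By (A.6), the risk is at most $C\{k\ell_p+d+\log q+R^2\delta(d,q)^2\}$. It remains to show that the minimum of (2.1) is at most $Ck\ell_p$.

If $k\ge\log p$, take $d=0$ and use all distinct columns as centers. This gives a value at most $\log p\le k$.

If $k<\log p$, take $d=\min\{\operatorname{rank}\mathbf X,2\lceil3k\rceil\}$. By Lemma A.3(ii), $\operatorname{diam}(\Pi_dK)\le4\sqrt k\,d^{3/2}$. So $\Pi_dK$ splits into $q_0\le\exp(Ck\log2k)$ parts of diameter at most $6\sqrt k$.

After at most $q_0$ steps of the traversal, every $R\Pi_d\mathbf x_j$ is within $6\sqrt k$ of a center scaled by $R$. Otherwise there would be $q_0+1$ points of $\Pi_dK$ with pairwise distances greater than $6\sqrt k$. At that stage $R\delta(d,q)\le12\sqrt k$, so (2.1) is at most $Ck\log2k\le Ck\ell_p$. ∎

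### A.4. Proof of Theorem 2.3

**A family of trees.** Fix positive integers $L,t$ and $M\le4^t$, and a number $\kappa>0$. Put

$$h_i=4^it,\qquad a_i=\kappa/\sqrt{h_i},\qquad1\le i\le L .$$

The root has $M$ batches of $2^{h_1}$ children. For $2\le i\le L$, each node at depth $i-1$ has $2^{h_i}$ children. The number $N_i$ of nodes at depth $i$ satisfies $h_i\le\log_2N_i\le2h_i$.

Let $\beta$ be indexed by the leaves, with $\|\beta\|_1\le1$. Let $\mu_v$ be the sum of $|\beta_j|$ over the leaves below or equal to $v$. We claim that

$$\sum_{i=1}^L\ \sum_{v\text{ at depth }i}\min(a_i^2\mu_v^2,h_i)\le\tfrac83\kappa .\tag{A.7}$$

A nonzero summand equals $\kappa\mu_v\min(z_v,z_v^{-1})$, where $z_v=\kappa\mu_v/h_i$. Along a path away from the root, $z_v$ decreases by a factor of at least four at each step. So $\min(z_v,z_v^{-1})$ sums to at most $8/3$ along the path. Weighting the path to leaf $j$ by $|\beta_j|$ proves (A.7).

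**An obstruction for the elastic net.** Let $W\to\infty$. Suppose $\mathbf X'$ has columns of common squared norm at least $2W$, and that $\|\mathbf X'b\|\ge s\|b\|$ for all $b$. Suppose also that, with probability tending to one, there is a vector $b$, depending on $g$, such that

$$\|b\|_1\le1,\quad\langle g,\mathbf X'b\rangle\ge W,\quad\|\mathbf X'b\|\le\sqrt W,\quad\|b\|\le s/\sqrt W.\tag{A.8}$$

Take orthonormal vectors $\xi,\xi'$ orthogonal to these columns. Append the two columns $\mathbf x_\pm=H\xi\pm\sqrt W\xi'$, choosing $H\ge\sqrt W$ to make all norms equal. Let $\beta^0_\pm=\pm1/2$, with all other coefficients zero, so that $\mathbf X\beta^0=\sqrt W\xi'$.

Work on the event that (A.8) holds and $|\langle g,\xi'\rangle|\le\sqrt W/10$. Suppose a solution of (1.2) has squared prediction error at most $W/100$. Then $|\hat\beta_+-\hat\beta_--1|\le0.1$ and $|\hat\beta_++\hat\beta_-|\le0.1$, so $\hat\beta_+>0>\hat\beta_-$.

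Let $\mathbf r=\mathbf y-\mathbf X\hat\beta$. Subtracting the optimality conditions for these two coefficients gives

$$2\lambda_1+0.9\lambda_2\le2\sqrt W\langle\xi',\mathbf r\rangle\le0.4W .$$

Hence $\lambda_1\le W/5$ and $\lambda_2\le W/2$. The remaining coefficients satisfy $\|\hat\beta'\|\le\sqrt W/(10s)$. Their optimality conditions give

$$\langle\mathbf X'b,\mathbf r\rangle\le\lambda_1+\lambda_2\|b\|\|\hat\beta'\|\le W/4 .$$

But (A.8) gives $\langle\mathbf X'b,\mathbf r\rangle\ge W-W/10$, a contradiction. So every solution has squared error greater than $W/100$.

To verify (A.8), we use the normal tail bound. For large $h$, the maximum of $2^h$ independent standard normals is below $\sqrt h$ with probability at most $\exp(-e^{h/6})$.

**Case (i).** Take $t=L$, $M=4^L$, $\kappa=h_L$ and $W=L\kappa$, with $L\to\infty$. Attach orthonormal vectors $\xi_v$ to the nonroot nodes. For a leaf $j$ with ancestor $v_i(j)$ at depth $i$, where $v_L(j)=j$, set

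$$\mathbf x_j=\sum_{i=1}^La_i\xi_{v_i(j)} .$$

The squared column norm is $\kappa(4^L-1)/3\ge2W$ for $L\geq2$. We can take $s=a_L=\sqrt\kappa$. Also $\log p\asymp\kappa$ and $\log\log p\asymp L$.

In each batch, choose the node maximizing $\langle g,\xi_v\rangle$, and then descend by repeatedly choosing the maximizing child. Let $b$ put mass $1/M$ on each of the $M$ resulting leaves. By a union bound, with probability tending to one, each chosen node has $\langle g,\xi_v\rangle\ge\sqrt{h_i}$, where $i$ is its depth. Then $\langle g,\mathbf X'b\rangle\ge L\kappa$. Moreover $\|\mathbf X'b\|^2\le\kappa/3$ and $\|b\|=2^{-L}$. Thus (A.8) holds.

To bound $\rho$, take $\xi,\xi'$ orthogonal to all the $\xi_v$. Keep the coordinates of $\mathbf y$ along $\xi$ and $\xi'$, and soft-threshold $\langle\mathbf y,\xi_v\rangle$ at level $\sqrt{2\log N_i}$ for nodes at depth $i$. Soft thresholding at level $\lambda$ has risk at most $e^{-\lambda^2/2}+\min(\mu^2,1+\lambda^2)$ at mean $\mu$ (Donoho and Johnstone, 1994). By (A.7), the total risk is at most $2+L+40\kappa/3\le C\kappa$.

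Conversely, $K$ contains $2^\kappa$ sibling columns at mutual distance $\sqrt{2\kappa}$. Lemma 2.1 then forces $144\rho+2\ge\kappa/2$. So $\rho\asymp\kappa$ and $W\asymp\rho\log\log p$.

**Case (ii).** Let $M=2^h$ and $W=\sqrt h$, with $h\to\infty$. Take $2M^2$ columns $\mathbf x_j=\sqrt{2W-1}\,\xi_0+\xi_j$, where the $\xi$'s are orthonormal. Then $s=1$ is admissible.

Split the columns into $2M$ batches of size $M$. In half of the batches, put mass $1/(2M)$ on the largest $\langle g,\xi_j\rangle$. In the others, put mass $-1/(2M)$ on the smallest. Then $\|\mathbf X'b\|=\|b\|=(2M)^{-1/2}$, and (A.8) holds with probability tending to one.

Projection onto $\operatorname{span}(\xi_0,\xi,\xi')$ has risk at most $4$. With Lemma 2.1, this gives $\rho\asymp1$, while $W\asymp\sqrt{\log p}$. ∎

### A.5. Proof of Theorem 3.1

As in A.3, we may assume that $K$ is $(\varepsilon,k)$-doubling with $\varepsilon=\sqrt k$ and $2\le k\le C\rho$.

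(i) Each group's unit ball has a $1/2$-net, in its own norm, with at most $5^{p_{\max}}$ points. The symmetric convex hull of this net contains the ball of radius $1/2$. So $K_0\subset K\subset2K_0$ for a symmetric polytope $K_0$ with at most $J5^{p_{\max}}$ pairs of vertices. Since $(K-K)\cap rB\subset4(K_0\cap rB)$, the result follows from Theorem 2.1 for $K_0$ and (A.6).

(ii) Splitting each factor twice shows that $K\times K$ is $(2\varepsilon,4k)$-doubling. Apply Lemma A.1(ii) to the map $(u,v)\mapsto(u-v)/\sqrt2$. It follows that $K-K$ is $(17\varepsilon,20k)$-doubling. This is a symmetric polytope with at most $p^2$ vertices, so Theorem 2.1 and (A.6) apply. ∎

### A.6. Proof of Theorem 4.1

**The testing problem.** Use the tree of A.4 with $L\to\infty$ and

$$t=4^L,\quad M=2^t,\quad\kappa=Mh_L,\quad n_0=L\kappa,\quad n=Ln_0,\quad p=N_L .$$

Then $h_L=t^2\asymp\log p$ and $\ell_p\asymp L$. Put $\alpha^2=1/(4L)$ and $\tau_i^2=h_i/(4h_L)$.

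The data are $L$ matrices $(G_i,z_i)$, where $G_i$ is $n_0\times N_i$ and $z_i$ is one further column. Under $\mathbb Q$, all entries are independent standard normals.

Under $\mathbb P$, choose one leaf uniformly and independently below each batch. Let $b_i$ be $M^{-1/2}$ times the indicator of their ancestors at depth $i$, and let $e$ be the coordinate vector of the extra column. Given the leaves, all rows are independent. Those of $(G_i,z_i)$ have law $N(0,I+\Delta_i)$, where

$$\Delta_i=-(1-\tau_i^2)b_ib_i^T+\alpha\tau_i(b_ie^T+eb_i^T).$$

On $\operatorname{span}(b_i,e)$ this is the matrix

$$S_i=\begin{pmatrix}-(1-\tau_i^2)&\alpha\tau_i\\ \alpha\tau_i&0\end{pmatrix}.$$

Both $I+S_i$ and $I-S_i$ are positive definite, so $\Delta_i$ has operator norm less than one.

**Proof of (i).** The quantity $\operatorname{Adv}_D$ is the squared $L^2(\mathbb Q)$ norm of the projection of the likelihood ratio onto polynomials of degree at most $D$.

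The likelihood ratios of $N(0,I+\Delta)$ and $N(0,I+\Delta')$ have inner product $\det(I-\Delta\Delta')^{-1/2}$. The Ornstein–Uhlenbeck operator that multiplies Hermite components of degree $j$ by $x^j$ replaces $\Delta'$ by $x^2\Delta'$. Consequently, $\operatorname{Adv}_D$ is obtained by truncating the power series

$$\prod_{i=1}^L\det(I-x^2\Delta_i\Delta_i')^{-n_0/2}\tag{A.9}$$

at degree $D$, setting $x=1$, and averaging over two independent choices of leaves.

Let $o_i$ be the number of batches in which the two choices share their ancestor at depth $i$. Put $\omega_i=o_i/M$ and $E_i=\operatorname{diag}(\omega_i,1)$. The nonzero eigenvalues of $\Delta_i\Delta_i'$ are those of $(E_i^{1/2}S_iE_i^{1/2})^2$. There are at most two, they lie in $[0,1)$, and their sum is at most $\omega_i^2+2\alpha^2\tau_i^2\omega_i$. In particular, (A.9) has nonnegative coefficients.

Set $D=M^2/n=2^t/(L^2t^2)$, which is at least $\exp(c\sqrt{\log p})$ for large $L$.

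If $o_1\le D$, all these eigenvalues are at most $1/2$ for large $L$. Since $o_i\le o_1$, the value of (A.9) at $x=1$ is then at most

$$\exp\Big(\frac{no_1^2}{M^2}+\frac18\sum_ih_io_i\Big)\le\exp\Big(o_1+\frac18\sum_ih_io_i\Big).$$

The last expression is a product of independent factors, one for each batch. A batch whose paths agree to depth exactly $i\ge1$ contributes at most $e^{1+h_i/6}$, and this has probability at most $2^{-h_i}$. The expectation is therefore at most

$$\Big(1+\sum_i2^{-h_i}e^{1+h_i/6}\Big)^M\le(1+C4^{-t})^{2^t}\to1 .$$

The event $o_1>D$ has probability at most $(M2^{-h_1})^D=2^{-3tD}$. The coefficients of (A.9) are always dominated by those of $(1-x^2)^{-n}$. So the truncated sum is at most $(n+1)^{D/2}\le2^{tD}$ for large $L$. This event contributes $o(1)$, which proves (i).

**Proof of (ii).** Form an $n\times p$ design with $L$ blocks of rows. The $i$th block of $\mathbf x_j$ is $a_i/\sqrt{n_0}$ times column $v_i(j)$ of $G_i$.

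Under $\mathbb P$, let $\beta^0$ put mass $1/M$ on each chosen leaf, and write $\theta=\mathbf X\beta^0$. Its $i$th block is

$$\frac{a_i}{\sqrt{Mn_0}}G_ib_i=\frac{\alpha}{\tau_i}G_ib_i .$$

Hence the stacked vector $z$ equals $\theta$ plus $N(0,(1-\alpha^2)I)$ noise independent of $(\mathbf X,\beta^0)$. Also $\|\theta\|^2=(1+o_P(1))\alpha^2n$, where $\alpha^2n=L\kappa/4$.

We show that, with $\mathbb P$-probability tending to one, this design has $\rho\le C\kappa$ for $R=1$ and $\sigma^2\le2$. Given the leaves, the rows of $G_i$ have covariance at most $I$. There are at most $e^{4n_0}$ sets of $\lceil n_0/h_i\rceil$ columns of $G_i$. By the Gaussian operator norm bound and a union bound, with probability tending to one all the corresponding submatrices, for every $i$, have norm at most $C\sqrt{n_0}$.

Sort the coordinates of any vector $u$ by magnitude and split them into blocks of this size. It follows that

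$$\|G_iu\|^2/n_0\le C\{\|u\|^2+h_i\|u\|_1^2/n_0\}.\tag{A.10}$$

For $\|\beta\|_1\le1$, call a node $v$ at depth $i$ *heavy* if $a_i^2\mu_v^2\ge h_i$. By (A.10), the squared distance from the $i$th block of $\mathbf X\beta$ to the span of the heavy columns of $G_i$ is at most

$$C\sum_{v\text{ at depth }i,\ \text{not heavy}}a_i^2\mu_v^2+C\kappa^2/n_0 .$$

For any dictionary of $N$ vectors, Gaussian model selection (Birgé and Massart, 2001) provides an estimator whose risk at every mean $\vartheta$ is at most

$$C\min_S\{\operatorname{dist}(\vartheta,\operatorname{span}S)^2+\sigma^2(1+|S|\log eN)\},$$

where $S$ ranges over subsets of the dictionary. Apply it in each block, with $S$ the heavy columns. By (A.7), $\rho\le C(\kappa+L+L\kappa^2/n_0)\le C\kappa$.

Finally, draw an independent standard normal vector $g$, and set $\mathbf y=z+g$ and $\mathbf y'=z-g$. Run the given estimator on $\mathbf y$ with $R=1$ and $\sigma^2=2-\alpha^2$. Let

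$$T=\langle\hat\theta,\mathbf y'\rangle/\|\hat\theta\|,$$

with $T=0$ if $\hat\theta=0$. Under $\mathbb Q$, $\mathbf y'$ is independent of $(\mathbf X,\mathbf y)$, so $T=O_P(1)$.

Under $\mathbb P$, the assumed risk bound gives $\|\hat\theta-\theta\|^2=o_P(L\kappa)$. Gaussian conditioning gives

$$\mathbf y'=\theta-(\alpha^2/\sigma^2)(\mathbf y-\theta)+\zeta,$$

where $\zeta$ is centered Gaussian, has covariance at most $2I$, and is independent of $(\mathbf X,\mathbf y)$. The middle term has norm $O_P(\alpha^2\sqrt n)=o_P(\alpha\sqrt n)$. Hence $T=(1+o_P(1))\alpha\sqrt n$. Since $\alpha\sqrt n\to\infty$, rejecting $\mathbb Q$ when $T>\alpha\sqrt n/2$ proves (ii). ∎
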